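# EXACT CONSTANTS AND SHARP ADAPTATION IN NONPARAMETRIC REGRESSION FUNCTION ESTIMATION

Claude

*Autonomous unpublished manuscript*

Estimation of a regression function on the unit cube, or of one of its derivatives, is studied under weighted $L_q$ loss, $1\le q<\infty$. The function ranges over a Hölder ball, or over a ball in an integer-order Sobolev space of continuous functions, with indices in the regular (dense) zone. The design density and the error variance are unknown, continuous and positive. For normal errors the minimax loss is shown to have an exact asymptotic constant, in probability, given by a variational formula. One cross-validated estimator, which depends only on $q$ and on the derivative, attains this constant for all of these balls and all Riemann integrable weights. The upper bound needs only an exponential moment of the errors.

*AMS subject classifications.* Primary 62G08; secondary 62G20, 62C20.

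*Key words and phrases.* Nonparametric regression, exact minimax constant, sharp adaptation, Sobolev class, Hölder class, cross validation.

## 1. Introduction.

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)$, where $Y$ is real and $X$ has a density $f$ on $S=[0,1]^d$. Put
$$m(x)=E[Y\mid X=x],\qquad V(x)=\operatorname{Var}[Y\mid X=x].$$
Fix a multi-index $\nu$, possibly zero, and a number $q\in[1,\infty)$. An estimator $u$ of $\mu=\partial^\nu m$ will be judged by
$$d_q(u)=\int_S|u-\mu|^q\,wf,$$
where $w$ is a weight function.

Stone (1982) showed that over a Hölder class of order $s$ the best possible size of $d_q$ is $n^{-rq}$, where
$$r=\frac{s-|\nu|}{2s+d}.$$
His upper and lower bounds carry different constants, and his estimator depends on $s$. His Question 3 asks whether that dependence can be removed.

Härdle and Marron (1985) treated the case $q=2$, $\nu=0$. They proved that a cross-validated kernel estimator matches the best bandwidth, with a ratio of losses tending to one. They deduced that it has Stone's rate over a bounded range of $s$, provided $f$ is as smooth as $m$. The first result is exact, but compares only with kernel estimators. The second compares with all estimators, but only up to a factor. Their rule also depends on $w$, a point they examined empirically.

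The aim here is a comparison which is exact and includes all estimators. Under the assumptions of Section 2, with normal errors, there is a constant $A$ such that the worst-case loss cannot be kept below $(A-\varepsilon)n^{-rq}$ and can be kept below $(A+\varepsilon)n^{-rq}$. This holds for Hölder balls. It also holds for balls in those spaces $W^{s,p}$ of integer order which consist of continuous functions, when $q(2|\nu|+d)<p(2s+d)$. The estimator which does this uses no knowledge of the ball, or of $f$, $V$ or $w$.

Rates for such classes, and adaptation to them, are well understood; see Nemirovski (1985), Lepski (1991) and Lepski, Mammen and Spokoiny (1997). Exact constants for classes of finite smoothness have been found mainly in three situations.

- For $p=q=2$ the class is an ellipsoid. The constant is due to Pinsker (1980) and Nussbaum (1985), and it is attained adaptively by Efromovich and Pinsker (1984, 1996).
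- For Hölder classes under supremum loss, see Korostelev (1993) and Donoho (1994).
- For squared error and balls defined through wavelet coefficients, Donoho and Johnstone (1998) describe the minimax risk by Bayes problems, and Zhang (2005) attains it adaptively.

The first and third rest on a basis in which both the class and the loss separate. No such basis is available for general $p$ and $q$, and passing to an equivalent norm changes the constant.

Two ideas take the place of a basis. The first is that the small pieces of any function in the class can be cut loose and reshuffled with almost no increase in norm. The reshuffled pieces form a prior whose Bayes risk is, nearly, at least the loss of the best nonlinear local smoother at the original function. So it is enough to compete with local smoothers. This point of view goes back to Robbins (1951), and to Weissman et al. (2005) in discrete denoising.

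The second idea is a way to select among smoothers with no loss in the constant. General aggregation in $L_q$ will not do. The procedure of Goldenshluger (2009) loses a factor 3, and for densities in $L_1$ a factor 2 cannot be avoided [see Bousquet, Kane and Moran (2019)]. Suppose, however, that $z_1,\dots,z_J$ are independent, undersmoothed estimates of $\mu$ computed from data that were set aside. For a candidate $\varphi$, the product
$$(\varphi-z_1)\cdots(\varphi-z_j)$$
is nearly unbiased for $(\varphi-\mu)^j$. A polynomial approximation to $|x|^q$ then turns such products into a cross-validation criterion for $d_q$. Polynomial approximation was used to estimate $L_q$ norms by Lepski, Nemirovski and Spokoiny (1999) and by Han, Jiao and Mukherjee (2020).

Section 2 defines the estimator and compares it with local smoothers. Section 3 gives the exact answer to Stone's question, and Section 4 applies it to the choice of design. Proofs occupy Sections 5–11.

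## 2. Asymptotic optimality.

Write $\nabla^jm$ for the array of derivatives of order $j$, and let $|\cdot|$ be any norm on such arrays. Norms $\|\cdot\|_p$ refer to Lebesgue measure on $S$. Put $k=\lceil s\rceil-1$. The following are assumed throughout.

**(A.1)** $f$ and $V$ are continuous and positive on $S$.

**(A.2)** For some $c>0$, $E[\exp(c|Y-m(X)|)\mid X=x]$ is bounded in $x$.

**(A.3)** $w$ is nonnegative and Riemann integrable, and $\int w>0$.

**(A.4)** The class $\Theta$ is of one of two kinds, with $L>0$. In the first, $s$ is a positive integer, $1\le p\le\infty$, either $sp>d$ or $(s,p)=(d,1)$, and
$$\Theta=\{m\in W^{s,p}(S):\|\nabla^sm\|_p\le L\}.$$
In the second, $s=k+\beta$ with $0<\beta<1$, $p=\infty$, and
$$\Theta=\{m\in C^k(S):|\nabla^km(x)-\nabla^km(x')|\le L\|x-x'\|^\beta\ \text{ for all }x,x'\}.$$

**(A.5)** $|\nu|<s$, and $\gamma=q(1-2r)/p$ is less than 1.

Under $P_m$, the density $f$ and the conditional law of $Y-m(X)$ are held fixed as $m$ varies.

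To define the estimator, put
$$\sigma_h=(nh^d)^{-1/2},\qquad\rho_h=\sigma_hh^{-|\nu|},$$
$$J=\lceil(\log n)^{1/3}\rceil,\qquad N=2^{\lceil\sqrt{\log J}\rceil},\qquad\lambda=\lceil\log J\rceil,\qquad\Lambda=J^{3/4}.$$
Let $H_n$ consist of the numbers $h=2^{-j}$ with $h\le e^{-\sqrt{\log n}}$ and $nh^d\ge e^{2\sqrt{\log n}}$. The last $\lceil nJ^{-1/4}\rceil$ observations are reserved for validation, and the others are used for training.

Let $\mathcal P_D$ be the polynomials of degree at most $D$, and $\Pi_D$ the orthogonal projection on $\mathcal P_D$ in $L_2(S)$. The *fit of degree $D$* on a cube is the least squares polynomial for the observations in it, or zero if that is not unique. Piecewise polynomials are differentiated piece by piece. To *clip* a function to an interval is to project its values on that interval.

*Local smoothers.* A *filter* is a map of $\mathcal P_D$ into itself of the form
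$$\Phi(P)=\partial^\nu\Pi_iP+\Psi(P-\Pi_iP),\qquad i\le D,$$
where $\Psi$ is continuous with compact support. Fix a list $\Phi_1,\Phi_2,\dots$ in which, for each pair $(i,D)$, the maps $\Psi$ are dense in the supremum norm. On a dyadic cube $Q=x_Q+hS$, let $\hat P_Q(y)$ be the value at $x_Q+hy$ of the training fit of degree $D$, and put
$$\varphi_h(x_Q+hy)=\rho_h\,\Phi(\hat P_Q/\sigma_h)(y).\tag{2.1}$$
A *local smoother* is an estimator (2.1) which uses one listed filter on each cell of a fixed dyadic partition of $S$.

*Pilots.* For $b\in H_n$, let $P_j$ be the training fit of degree $j$ on the dyadic cubes of side $\ell_j=2^{-j}b$. Use all $j\ge0$ with $n\ell_j^d\ge e^{\sqrt{\log n}}$. Start from $P_0$. For each $j\ge1$, add $P_j-P_{j-1}$ on those cubes of side $\ell_j$ where its supremum norm exceeds $2^{\sqrt j}\sigma_{\ell_j}$. Apply $\partial^\nu$, and call the result $\bar u_b$.

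The *candidates* are the functions (2.1), with $h\in H_n$ and $\Phi\in\{\Phi_1,\dots,\Phi_J\}$, clipped to $\bar u_b\pm i\rho_b$ for some $b\in H_n$ and $i\in\{0,\dots,J\}$. In particular every pilot is a candidate.

*Cross validation.* Put $F(x)=\min(|x|,\lambda)^q$. Let $\sum_{j=0}^Jc_jx^j$ be the best uniform approximation to $F(\Lambda x)$ on $[-1,1]$.

For $b\in H_n$ put $M_b=\lfloor n(b/N)^dJ^{-4/3}\rfloor$. In each dyadic cube of side $b/N$, divide the first $JM_b$ validation observations into $J$ consecutive groups of size $M_b$. Let $z_l$ be $\partial^\nu$ of the fit of degree $\lambda$ to the $l$th groups. For a candidate $\varphi$, let $R_l$ be $(\varphi-z_l)/(\Lambda\rho_b)$ clipped to $[-1,1]$. On each dyadic cube $W$ of side $1/N$, choose the candidate which minimizes
$$CV_{b,W}(\varphi)=\int_W\sum_{j=0}^Jc_jR_1\cdots R_j .$$
Clip the result to $\bar u_b\pm\lambda\rho_b/2$, and call it $u_b$.

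*The estimator.* Let $\hat b$ be the largest $b\in H_n$ such that
$$\|u_b-u_{b'}\|_q\le\rho_{b'}/\log\lambda\qquad\text{for all }b'\in H_n,\ b'\le b.$$
Put $\hat\mu=u_{\hat b}$. If $n$ is too small for the construction, or some cube has too few validation observations, put $\hat\mu=0$.

The comparison is made through the truncated loss
$$d_q^\kappa(u)=\int\min(n^r|u-\mu|,\kappa)^q\,wf\ \le\ n^{rq}d_q(u).$$

**THEOREM 1.** *Assume* (A.1)–(A.5). *For each $\varepsilon>0$ there is a $\kappa\ge1$ such that, for every local smoother $\varphi_h$,*
$$\lim_{n\to\infty}\ \sup_{m\in\Theta}P_m\Big[n^{rq}d_q(\hat\mu)>\min_{h\in H_n}d_q^\kappa(\varphi_h)+\varepsilon\Big]=0 .$$

Thus at every $m$ the loss of $\hat\mu$ is at most that of the smoother with its best bandwidth, plus $o_P(n^{-rq})$.

Condition (A.1) asks for no derivatives of $f$, however smooth $m$ may be. The restriction on $(s,p)$ in (A.4) makes the members of $\Theta$ continuous. The case $s=p=d=1$ is that of absolutely continuous functions of variation at most $L$.

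The inequality $\gamma<1$ in (A.5) is the same as $q(2|\nu|+d)<p(2s+d)$, which defines the regular zone. It holds whenever $q\le p$, and so for every Hölder class.

The thresholds in the pilot follow an idea of Delyon and Juditsky (1996), and the last step is the method of Lepski (1991). The tuning sequences were chosen to simplify the proofs and are not proposed for practice.

## 3. Stone's Question 3 with the exact constant.

Let $\xi$ be standard white noise on $S$. For a finitely supported law $\pi$ on functions $g$, and $t>0$, define the Bayes risk
$$B(\pi,t)=\inf_\delta\int E\,\|\delta(g+t\xi)-\partial^\nu g\|_q^q\ \pi(dg).$$
It is nondecreasing in $t$.

A *pattern* is a triple $(a,\pi,t)$. Here $t>0$, and $\pi$ is a finitely supported law on multiples of members of $\Theta$ which vanish near the boundary of $S$. The entry $a$ is a constant array of derivatives of order $s$, taken to be zero if $s$ is not an integer. The *yield* of the pattern is $t^{-2rq}B(\pi,t)$. For integer $s$ its *size* is
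$$\Big(\int\|a+\nabla^sg\|_p^p\,\pi(dg)\Big)^{1/p},$$
with a maximum when $p=\infty$. For other $s$ its size is the least $L'$ such that every $g$ in the support of $\pi$ has Hölder constant at most $L'$ and satisfies $|\nabla^kg(y)|\le\frac12L'\operatorname{dist}(y,\partial S)^\beta$.

A *mosaic* consists of finitely many nonoverlapping cubes $U_i\subset S$, a pattern $(a_i,\pi_i,t_i)$ for each, and a background $m_0$. For integer $s$ it is required that $m_0\in W^{s,p}(S)$ and that $\nabla^sm_0=a_i$ on $U_i$. For other $s$, $m_0=0$. The *size* of the mosaic is the $L_p$ norm of the function which equals the size of the $i$th pattern on $U_i$, and equals $|\nabla^sm_0|$ elsewhere (zero for noninteger $s$). Its *value* is
$$\sum_it_i^{-2rq}B(\pi_i,t_i)\int_{U_i}\Omega,\qquad\text{where }\ \Omega=(V/f)^{rq}\,wf .$$

Let $A$ be the supremum of the values of mosaics of size less than $L$. Let $\Gamma$ be the supremum of the yields of patterns of size one. Note that $\Gamma$ does not depend on $L$, $f$, $V$ or $w$.

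**THEOREM 2.** *Under* (A.1)–(A.5), *$A$ and $\Gamma$ are finite and positive, and the following hold.*

(a) *For every $c>A$,*
$$\lim_{n\to\infty}\ \sup_{m\in\Theta}P_m[d_q(\hat\mu)\ge cn^{-rq}]=0 .$$

(b) *If the errors are conditionally normal, then for every $c<A$,*
$$\lim_{n\to\infty}\ \inf_u\ \sup_{m\in\Theta}P_m[d_q(u)\ge cn^{-rq}]=1 .$$
*The infimum is over all estimators, including those which use $\Theta$, $f$, $V$ and $w$.*

(c) *One has*
$$A\le\Gamma\,L^{q(1-2r)}\,\|\Omega\|_{1/(1-\gamma)} .\tag{3.1}$$
*Equality holds if $p=\infty$, or $d=1$, or $\Omega$ is constant, or $p=2$ and $|\cdot|$ is Euclidean.*

Since $\hat\mu$ depends only on $q$ and $\nu$, parts (a) and (b) answer Stone's question with the best possible constant, for every order of smoothness and every admissible weight. For nonnormal errors only the upper bound is asserted.

The constants are characterized here, but not evaluated in closed form. Nothing is claimed for $q=\infty$ or for $\gamma\ge1$.

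## 4. An application.

Theorem 2 allows designs to be compared exactly, without knowledge of $\Gamma$. Suppose that the errors are normal and that the loss is unweighted, so that $wf=1$. In the listed cases of equality in (3.1),
$$A=\Gamma L^{q(1-2r)}\,\bar V^{\,rq},\qquad\bar V=\Big(\int(V/f)^\vartheta\Big)^{1/\vartheta},\qquad\vartheta=\frac{rq}{1-\gamma}.$$
The sample size needed for a given small loss is therefore asymptotically proportional to $\bar V$. By Hölder's inequality the best design is
$$f\propto V^{\vartheta/(1+\vartheta)} .$$

For $p=q=2$ one has $\vartheta=1$. This gives the functional $\int V/f$ of Efromovich and Pinsker (1996) and the familiar design $f\propto V^{1/2}$. That design is not optimal in general. Take $d=1$ and $\nu=0$. For Lipschitz functions the best design is proportional to $V^{1/4}$ under absolute error, and to $V^{2/5}$ under squared error. For the class $\int|m'|\le L$ under squared error it is proportional to $V^{2/3}$.

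## 5. Proof of Theorem 1.

Below, $C$ and $c$ are positive constants which do not depend on $n$ or $m$, and $n$ is large. "With high probability" means with probability tending to one uniformly over $\Theta$. Let $h_*$ be the largest power of 2 not exceeding $n^{-1/(2s+d)}$. Then $n^{-r}\le\rho_{h_*}\le Cn^{-r}$, and $b^s\le\sigma_b$ for $b\le h_*$.

Put $p_0=p$ if $p<\infty$, and otherwise fix a finite $p_0>\max(q,d/s)$. By (A.5) there is a $q'>\max(p_0,q)$ with $q'(1-2r)<p_0$. Then
$$d(1/p_0-1/q')<2rd/p_0\le2rs=s-|\nu|-rd.\tag{5.1}$$

For a dyadic cube $Q$ of side $\ell$, put $L_Q=(|Q|^{-1}\int_Q|\nabla^sm|^p)^{1/p}$ if $p<\infty$, and $L_Q=L$ otherwise. The average of $L_Q^{p_0}$ over the cubes of a given side is at most $L^{p_0}$. By (5.1) and the Sobolev–Poincaré inequalities, or by Taylor's theorem if $p=\infty$, there is an $m_Q\in\mathcal P_k$ with
$$\sup_Q|m-m_Q|\le C\ell^sL_Q,\qquad\Big(|Q|^{-1}\int_Q|\partial^\nu(m-m_Q)|^{q'}\Big)^{1/q'}\le C\ell^{s-|\nu|}L_Q .\tag{5.2}$$
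[For the embedding theorems see Adams and Fournier (2003). For the polynomial inequalities used below see DeVore and Lorentz (1993).]

Call $M$ design points in $Q$ *regular for degree $D$* if, after rescaling $Q$ to $S$, the empirical Gram matrix of an orthonormal basis of $\mathcal P_D$ has its eigenvalues in $[\frac12,2]$. Say that a random variable $Z$ is *of order $a$* if $Ee^{|Z|/a}\le2$.

On $\mathcal P_D$, the inequalities of Nikolskii and Markov give $\|P\|_\infty+\|\partial^\nu P\|_\infty\le C(D+1)^C\|P\|_2$. Given regular points, let $P$ be the fit and $\bar P$ its mean. Then
$$\begin{gathered}\sup_Q|\bar P-P'|\le C(D+1)^C\sup_Q|m-P'|\quad\text{for all }P'\in\mathcal P_D,\\ \sup_Q|P-\bar P|\ \text{ is of order }\ C(D+1)^CM^{-1/2}.\end{gathered}\tag{5.3}$$
The first line holds because least squares is a contraction in the empirical norm. For the second, each coefficient of $P-\bar P$ is a combination of errors whose squared weights sum to at most $2/M$, so Bernstein's inequality applies.

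Consider all dyadic cubes with $\ell\le e^{-\sqrt{\log n}}$ and $n\ell^d\ge e^{\sqrt{\log n}}$. There are at most $Cn$ of them. By Bernstein's inequality and the continuity of $f$, there are events $\mathcal G_n$, which depend only on the training design and have probability tending to one, on which the following hold uniformly over these cubes:

- the number of training points in $Q$ is $(1+o(1))\,n\ell^df(x_Q)$;
- the Gram matrix for degree $\lceil\log_2n\rceil$ is within $o(1)$ of the identity in operator norm.

Finally, if $u'$ is $u$ clipped to $\bar u\pm a$, then
$$|u'-\mu|^q\le\min(|u-\mu|,2a)^q+2^qa^{q-q'}|\bar u-\mu|^{q'} .\tag{5.4}$$
The first term covers the case $|\bar u-\mu|\le a$, and the second covers the other case.

The theorem rests on two lemmas, proved in Sections 6 and 7.

**LEMMA 1.** *With high probability, $\|\bar u_b-\mu\|_{q'}\le C\rho_b$ for all $b\in H_n$ with $b\le h_*$.*

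**LEMMA 2.** *With high probability, for all $b\in H_n$ with $b\le h_*$,*
$$\sum_W\max_\varphi\Big|CV_{b,W}(\varphi)-\int_WF\Big(\frac{\varphi-\mu}{\rho_b}\Big)\Big|\le\frac1\lambda,$$
*where the maximum is over the candidates.*

Work on the intersection of these two events. Let $\omega\ge0$ be constant on each $W$. The lemmas, and (5.4) with $a=\lambda\rho_b/2$, give for $b\le h_*$
$$\int|u_b-\mu|^q\omega\le\sum_W\min_\varphi\int_W|\varphi-\mu|^q\omega+C\lambda^{-c}\rho_b^q\sup\omega .\tag{5.5}$$
With $\omega=1$ and $\varphi=\bar u_{h_*}$ this yields
$$\|u_b-\mu\|_q\le Cn^{-r}+C\lambda^{-c/q}\rho_b .\tag{5.6}$$

Let $b_0$ be the largest member of $H_n$ with $\rho_{b_0}\ge(\log\lambda)^2n^{-r}$. Then $b_0\le h_*$, and (5.6) shows that $\hat b\ge b_0$. Put $b=\min(\hat b,h_*)$. By the definition of $\hat b$,
$$\|\hat\mu-u_b\|_q\le\rho_{h_*}/\log\lambda=o(n^{-r}).$$
Also $\rho_b\le C(\log\lambda)^2n^{-r}$. Hence, for any fixed dyadic step function $\omega\ge0$,
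$$\int|\hat\mu-\mu|^q\omega\le\sum_W\min_\varphi\int_W|\varphi-\mu|^q\omega+o(n^{-rq}).$$

Now take a local smoother $\varphi_h$ and a fixed integer $i\ge1$. On each $W$, the function $\varphi_h$ clipped to $\bar u_{h_*}\pm i\rho_{h_*}$ agrees with a candidate. By (5.4) and Lemma 1, with $\kappa=Ci$ and uniformly in $h$,
$$n^{rq}\int|\hat\mu-\mu|^q\omega\le\int\min(n^r|\varphi_h-\mu|,\kappa)^q\omega+Ci^{\,q-q'}\sup\omega+o(1).$$
Choose $i$ so that $Ci^{\,q-q'}\sup(wf)\le\varepsilon/3$. By (A.3) there is then a step function $\omega$ with $wf\le\omega\le\sup(wf)$ and $\kappa^q\int(\omega-wf)\le\varepsilon/3$. Theorem 1 follows. ∎

## 6. Proof of Lemma 1.

Condition on a design in $\mathcal G_n$. On a cube $Q$ of side $\ell_j$, write $P_j-P_{j-1}=\Delta+Z$, where $\Delta$ is the mean. Put $v_j=2^{\sqrt j}\sigma_{\ell_j}$. In the supremum norm on $Q$, the thresholded term differs from $\Delta$ by at most
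$$\min(\|\Delta\|,2v_j)+3\|Z\|\,1\{\|Z\|>v_j/2\}.\tag{6.1}$$
This is seen by treating the cases $\|Z\|\le v_j/2$ and $\|Z\|>v_j/2$ separately. Applying $\partial^\nu$ multiplies the bound by at most $Cj^C\ell_j^{-|\nu|}$.

The means telescope. So $|\bar u_b-\mu|$ is bounded by the sum of these terms, the noise in $\partial^\nu P_0$, and the bias of the last fit.

For $j>s$, (5.2) and (5.3) give $\|\Delta\|\le Cj^C\sigma_b2^{-js}L_{Q^+}$, where $Q^+$ is the parent of $Q$. Since $\min(x,y)\le x^{p_0/q'}y^{1-p_0/q'}$, the first terms of (6.1) at level $j$ contribute an $L_{q'}$ norm of at most
$$C\rho_b\,j^C2^{\sqrt j}\,2^{j[|\nu|+d/2-(s+d/2)p_0/q']} .$$
The bracket is negative because $q'(1-2r)<p_0$. The sum over $j>s$ is therefore at most $C\rho_b$. For $j\le s$ the bound $2v_j$ suffices.

The last fit has side $\ell=n^{-1/d+o(1)}$, and its degree lies between $k$ and $\log_2n$. By (5.2) and (5.3), its bias in $L_{q'}$ is at most
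$$C(\log n)^C\,\ell^{\,s-|\nu|-d(1/p_0-1/q')}.$$
By (5.1) this is $o(n^{-r})$, and $n^{-r}\le\rho_b$.

Let $\rho_bG(x)$ be the sum of the noise terms. By (5.3), $\|Z\|/\sigma_{\ell_j}$ is of order $Cj^C$, so
$$\big(EG(x)^{2q'}\big)^{1/(2q')}\le C+C\sum_{j\ge1}2^{Cj}\exp\big(-c\,2^{\sqrt j}j^{-C}\big)\le C .$$
The restrictions of $G$ to different cubes of side $b$ are independent. Hence $\int G^{q'}$ has mean at most $C$ and variance at most $Cb^d\le Ce^{-\sqrt{\log n}}$. Chebyshev's inequality, summed over the $O(\log n)$ values of $b$, finishes the proof. ∎

## 7. Proof of Lemma 2.

Condition on the training sample, and continue the validation sample to an infinite independent sequence. A cube of side $b/N$ is expected to hold at least $cJ^{1/12}\cdot JM_b$ of the original validation points. So with high probability none of the added observations is needed, for any $b$.

In the infinite sequence, the groups belonging to a given $b$ are independent, and those in the same cube have the same law. Therefore
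$$E\,CV_{b,W}(\varphi)=\int_W\sum_jc_j(\tilde e/\Lambda)^j,\qquad\text{where }\ \tilde e(x)=\Lambda\,ER_1(x).$$
By Jackson's theorem the integrand is within $C\lambda^q\Lambda/J=C\lambda^qJ^{-1/4}$ of $F(\tilde e)$.

Put $e=(\varphi-\mu)/\rho_b$. A group is regular for degree $\lambda$ except with probability at most $1/n$. Given regular points in $Q$, (5.2) and (5.3) show that the mean of $(z_1-\mu)(x)/\rho_b$ is bounded in absolute value by
$$\psi(x)=\rho_b^{-1}\big[\,|\partial^\nu(m-m_Q)(x)|+C\lambda^C(b/N)^{s-|\nu|}L_Q\,\big].$$
Its centered part is of order $C\lambda^CN^{|\nu|+d/2}J^{2/3}\le J^{0.7}$. Since $b\le h_*$,
$$\int\psi\le C\lambda^CN^{-(s-|\nu|)} .$$

Suppose that $\psi(x)\le1$. If $|e(x)|\le\Lambda/2$, the exponential tail makes the effect of clipping negligible, and $|\tilde e(x)-e(x)|\le\psi(x)+1/J$. If $|e(x)|>\Lambda/2$, then $|\tilde e(x)|\ge\Lambda/2-2$, because $\tilde e(x)$ is a nondecreasing function of $e(x)$. In that case $F(\tilde e)=F(e)=\lambda^q$. So at every point, including those where $\psi>1$,
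$$|F(\tilde e)-F(e)|\le C\lambda^q(\psi+1/J).$$
This bound does not involve $\varphi$.

Expansion in Chebyshev polynomials gives $\sum|c_j|\le C^J\lambda^q$. The criterion is a sum of independent terms, one for each cube of side $b/N$. Its variance is therefore at most $C^{2J}\lambda^{2q}e^{-\sqrt{\log n}}$. The number of triples $(b,W,\varphi)$ is at most a power of $\log n$. By Chebyshev's inequality, with high probability every criterion is within $1/J$ of its mean.

The sum in the lemma is then at most
$$C\lambda^qJ^{-1/4}+C\lambda^CN^{-(s-|\nu|)}+N^d/J .$$
This is less than $1/\lambda$, since $N$ grows faster than every power of $\lambda$ and more slowly than every power of $J$. ∎

## 8. Proof of Theorem 2.

Multiplying $m_0$ and all the $a$, $g$ and $t$ of a mosaic by $c>0$ multiplies sizes by $c$ and yields by $c^{q(1-2r)}$. Consequently
$$\text{a mosaic of size at most }L'\text{ has value at most }(L'/L)^{q(1-2r)}A .\tag{8.1}$$

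The lower bound is:

**LEMMA 3.** *For normal errors, the limit in* (b) *holds whenever $c$ is less than the value of some mosaic of size less than $L$.*

This gives (b). Comparison with Lemma 1 shows that $A<\infty$. A law on two small functions $\pm g$ with $\partial^\nu g\ne0$ shows that $A$ and $\Gamma$ are positive.

For (a), fix $\kappa\ge1$ and $0<\alpha\le\frac12$. From now on $C$ does not depend on $\kappa$ or $\alpha$. For $T$ a power of 2, put
$$h=Th_*,\qquad t=\sigma_h/h^s,\qquad\theta_Q(y)=h^{-s}m(x_Q+hy),$$
where $Q$ runs over the dyadic cubes of side $h$. Then
$$T^{-s-d/2}\le t\le(T/2)^{-s-d/2},\qquad n^rh^{s-|\nu|}=t^{-2r}.$$

Call a rule $\delta$, possibly randomized, *equivariant* if $\delta(Z+P)=\delta(Z)+\partial^\nu P$ for all $P\in\mathcal P_k$. With the infimum taken over such rules, define
$$B^\kappa(\pi,t,\tau)=\inf_\delta\int E\int_S\min\big(t^{-2r}|\delta(\theta+t\tau\xi)-\partial^\nu\theta|,\kappa\big)^q\,dy\ \pi(d\theta).$$

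Let $\mathcal U$ be a fixed partition of $S$ into equal dyadic cubes. For $U\in\mathcal U$ put $\tau_U=\inf_U(V/f)^{1/2}$ and $\omega_U=\inf_Uwf$. Let $\pi_U$ be the empirical law of the functions
$$(\theta_Q-\Pi_k\theta_Q)\,1\{L_Q\le L/\alpha\},\qquad Q\subset U .$$
The indicator vanishes on at most a fraction $\alpha$ of all the cubes. Put
$$\Sigma(m,T,\mathcal U)=\sum_U|U|\,\omega_U\,B^\kappa(\pi_U,t,\tau_U).$$

**LEMMA 4.** *Given $\kappa$, $\alpha$ and $T$, and any sufficiently fine $\mathcal U$, there is a finite set of local smoothers such that, with high probability, one of them satisfies*
$$d_q^\kappa(\varphi_h)\le\Sigma(m,T,\mathcal U)+C\kappa^q\alpha .$$

**LEMMA 5.** *Given $\kappa$ and $\alpha$, there is a finite set of values of $T$ with the following property. For every $\mathcal U$, all large $n$ and every $m\in\Theta$, one of these values satisfies*
$$\Sigma(m,T,\mathcal U)\le A+C\kappa^q\alpha .$$

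Lemmas 3, 4 and 5 are proved in Sections 9, 10 and 11.

Given $\varepsilon$, take $\kappa$ from Theorem 1, and then $\alpha$ with $C\kappa^q\alpha\le\varepsilon$. Take $\mathcal U$ fine enough for all the values of $T$ in Lemma 5. Only finitely many smoothers arise from Lemma 4, and Theorem 1 applies to each. So $n^{rq}d_q(\hat\mu)\le A+3\varepsilon$ with high probability, which is (a).

For (c), scaling shows that a pattern of size $L_i$ has yield at most $\Gamma L_i^{q(1-2r)}$. Hölder's inequality then gives (3.1).

Conversely, take a pattern $(a,\pi,t)$ of size one. Take a positive dyadic step function $L(x)$, of $L_p$ norm less than $L$, for which Hölder's inequality is nearly an equality. On each step use the pattern multiplied by $L(x)$. This is a mosaic as soon as there is a background with $\nabla^sm_0=L(x)a$.

- If $p=\infty$ or $\Omega$ is constant, $L(x)$ can be taken constant and $m_0$ a polynomial.
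- If $d=1$, integrate $s$ times.
- If $p=2$ and the norm is Euclidean, then $\|a+\nabla^sg\|_2^2=|a|^2+\|\nabla^sg\|_2^2$. So patterns with $a=0$ suffice, and one takes $m_0=0$.

This proves equality in the stated cases. The case $f=V=w=1$ shows that $\Gamma<\infty$. ∎

## 9. Proof of Lemma 3.

Put $\tau_i=\inf_{U_i}(V/f)^{1/2}$ and $\omega_i=\inf_{U_i}wf$. Subdividing the $U_i$ changes neither size nor value. So it may be assumed that
$$c<\sum_i|U_i|\,\omega_i\,(t_i/\tau_i)^{-2rq}B(\pi_i,t_i).\tag{9.1}$$
Define $h_i$ by $\tau_i\sigma_{h_i}=t_ih_i^s$. Then $n^rh_i^{s-|\nu|}=(t_i/\tau_i)^{-2r}$. Fill $U_i$, up to volume $o(1)$, with cubes $Q$ of side $h_i$, to be called tiles. Draw independent functions $g_Q$ from $\pi_i$, and put
$$m=m_0+\sum_i\sum_{Q\subset U_i}h_i^s\,g_Q\Big(\frac{\cdot-x_Q}{h_i}\Big).$$

This function lies in $\Theta$ with probability tending to one. For $p<\infty$ that is the law of large numbers. For $p=\infty$ and integer $s$ it is immediate. For noninteger $s$, only points $x,x'$ not in a common tile need attention. There, each of $|\nabla^km(x)|$ and $|\nabla^km(x')|$ is at most $\frac12L\|x-x'\|^\beta$.

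Given an estimator, subtract $\partial^\nu m_0$ and rescale on each tile, to get an estimate $\delta_Q$ of $\partial^\nu g_Q$. Clip it pointwise to the range of the finitely many possible functions $\partial^\nu g$. This does not increase the loss, and it makes the variables $\ell_Q=\|\delta_Q-\partial^\nu g_Q\|_q^q$ uniformly bounded. Moreover,
$$n^{rq}d_q(u)\ge\sum_i\omega_i(t_i/\tau_i)^{-2rq}\sum_{Q\subset U_i}|Q|\,\ell_Q .\tag{9.2}$$

Given the design, the data in $Q$ form a normal shift experiment with finitely many parameter values. It is determined by the matrix with entries
$$h_i^{2s}\sum_{X_j\in Q}\frac{(gg')\big((X_j-x_Q)/h_i\big)}{V(X_j)},\qquad g,g'\in\operatorname{supp}\pi_i .$$
By Bernstein's inequality these entries equal $t_Q^{-2}\int gg'+o_P(1)$, uniformly in $Q$, where $t_Q=t_i(V/f)^{1/2}(x_Q)/\tau_i\ge t_i$.

The Bayes risk is a continuous function of this matrix. Indeed, the experiment can be represented by normal vectors with identity covariance whose means are the columns of the square root of the matrix, and the loss is bounded. Hence the Bayes risk on $Q$ is at least $B(\pi_i,t_i)-o_P(1)$, uniformly in $Q$.

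Let $\ell_Q^*$ be the least posterior expected loss on $Q$. Given the design, the $\ell_Q^*$ are independent and bounded, and their means are these Bayes risks. Given all the data, and any randomization used by $u$, the $\ell_Q$ are independent and bounded, with means at least $\ell_Q^*$.

Two applications of Chebyshev's inequality, with (9.1), now show that the right side of (9.2) exceeds $c$ with probability tending to one, uniformly in $u$. Since $m\in\Theta$ with probability tending to one, the lemma follows. ∎

## 10. Proof of Lemma 4.

By (5.2) and the Rellich or Arzelà–Ascoli theorem, all the laws $\pi_U$ are carried by one set $\mathcal K$ which is compact in the norm $\|\theta\|_2+\|\partial^\nu\theta\|_1$. The numbers $t$ and $\tau$ range over compact subsets of $(0,\infty)$. With the weak topology for $\pi$, the triples $(\pi,t,\tau)$ thus lie in a compact set.

The function $B^\kappa$ is continuous on this set. To see this, divide the observation and the estimate by $t\tau$. The noise becomes $\xi$, the signal becomes $\theta/(t\tau)$, and the loss at an error $z$ becomes $\min(t^{1-2r}\tau|z|,\kappa)^q$. The total variation distance between two shifts of $\xi$ is at most their $L_2$ distance. The loss is bounded, and is Lipschitz in $z$ and in $\log(t^{1-2r}\tau)$. So the risks of all rules are equicontinuous in $(\theta,t,\tau)$, and the assertion follows.

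A filter with $i=k$ defines the equivariant rule $\delta(Z)=t\Phi(\Pi_DZ/t)$, whose risk is continuous in $(\theta,t,\tau)$. The listed filters already give the infimum $B^\kappa$. Indeed, randomization can be fixed at a favorable value, and an equivariant rule then has the form
$$\partial^\nu\Pi_kZ+\delta_0(Z-\Pi_kZ).$$
Here $\delta_0$ is a measurable $L_1(S)$-valued function of the coordinates of its argument in a polynomial basis. It is therefore a limit in probability of continuous, compactly supported, polynomial-valued functions of finitely many coordinates. The risks converge because the loss is bounded and Lipschitz.

By compactness, finitely many listed filters come within $\alpha$ of $B^\kappa$ at every $(\pi,t,\tau)$. Take $\mathcal U$ so fine that two conditions hold. First, replacing $\tau_U$ by any value of $(V/f)^{1/2}$ on $U$ changes the risks of these filters by at most $\alpha$. Second, the upper and lower Riemann sums of $wf$ differ by at most $\alpha$. On each $U$, use the best of these filters for $(\pi_U,t,\tau_U)$. As $m$ and $n$ vary, this produces finitely many local smoothers.

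It remains to pass from white noise to regression. Condition on a design in $\mathcal G_n$. Uniformly over $m$ and over the cubes with $L_Q\le L/\alpha$, the law of
$$\hat P_Q/\sigma_h-\Pi_D\theta_Q/t\tag{10.1}$$
is within Prokhorov distance $o(1)$ of the law of $(V/f)^{1/2}(x_Q)\,\Pi_D\xi$. For the centered part this is Lyapunov's theorem.

For the mean, note that the fit reproduces $\Pi_k\theta_Q$. So it is enough that the empirical average of $(\theta_Q-\Pi_k\theta_Q)P$ converge uniformly to its integral, for each $P\in\mathcal P_D$. Apply (5.2) on the subcubes of side $2^{-j}h$. This approximates $\theta_Q-\Pi_k\theta_Q$ by a uniformly bounded piecewise polynomial, to within $C2^{-js}L_Q$ in both the empirical and the Lebesgue $L_1$ norm. For that piecewise polynomial the convergence follows from the definition of $\mathcal G_n$. Now let $j\to\infty$.

On $Q$,
$$n^r(\varphi_h-\mu)=t^{-2r}\big[t\Phi(\hat P_Q/\sigma_h)-\partial^\nu\theta_Q\big].$$
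The truncated loss is a bounded, uniformly continuous function of (10.1) and of $\theta_Q-\Pi_k\theta_Q$. Its mean is therefore the white noise risk, up to $o(1)$. The cubes with $L_Q>L/\alpha$ contribute at most $C\kappa^q\alpha$ in all. The losses on different cubes are bounded and conditionally independent, so Chebyshev's inequality completes the proof. ∎

## 11. Proof of Lemma 5.

Let $S_\alpha$ be the cube of volume $1-\alpha$ concentric with $S$, and $Q_\alpha$ the corresponding part of $Q$. Fix a smooth function $\chi$, with $0\le\chi\le1$, which equals one on $S_\alpha$ and vanishes near $\partial S$. Pieces of $m$ will be cut loose by an operator
$$\mathcal T\theta=\chi\,(\theta-\mathcal L\theta).$$
The smoothing operator $\mathcal L$ will reproduce $\mathcal P_k$ on the support of $\chi$, and $\mathcal T$ will be a contraction of $L_2(S)$. Put $g_Q=\mathcal T\theta_Q$.

In each of two cases, all but a fraction $3\alpha$ of the cubes $Q$ will be declared *good*. The good cubes in each $U$ will be divided into groups, and $\pi_Q$ will denote the empirical law of the $g_{Q'}$ in the group of $Q$. It will be shown that the patterns
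$$(a_Q,\pi_Q,t\tau_U)\quad\text{on the cubes }Q_\alpha,\quad Q\text{ good},\tag{11.1}$$
form a mosaic of size at most $L+C\alpha$.

**Integer $s$.** Take $\mathcal L=\Pi_s$ and $a_Q=\nabla^s\Pi_s\theta_Q$. The argument finds a scale at which $m$ is mostly close to polynomials of degree $s$, in the spirit of Dorronsoro (1985). It then cuts off as in the theory of quasiconvexity [Morrey (1952)].

There is an integer $j$, depending on $\alpha$, with the following property. Suppose that $L_Q\le L/\alpha$, and that the averages of $\nabla^s\theta_Q$ over the dyadic cubes of side $2^{-j}$ are all within $1/j$ of its average over $S$. Then
$$\|\nabla^sg_Q-\chi(\nabla^s\theta_Q-a_Q)\|_p\le\alpha,\qquad|a_Q|\le L_Q+\alpha .\tag{11.2}$$

To prove this, take any sequence $\theta_j$ satisfying the hypothesis with $j\to\infty$. Subtract a polynomial of degree $s$, so that the remainder $\zeta_j$ has $\int\nabla^s\zeta_j=0$ and $\Pi_{s-1}\zeta_j=0$. Then $\zeta_j$ is bounded in $W^{s,p}$, and $\nabla^s\zeta_j\to0$ in the sense of distributions. By compact embedding, $\zeta_j\to0$ in $W^{s-1,p}$. Hence $\theta_j-\Pi_s\theta_j\to0$ in $W^{s-1,p}$, and $\nabla^s\Pi_s\theta_j-\int\nabla^s\theta_j\to0$. Leibniz's rule gives (11.2) for large $j$.

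Let $T_0$ be a large power of 2, to be fixed below. Consider the dyadic martingale of averages of $\nabla^sm$ at the sides $T_02^{ji}h_*$, $0\le i\le M$. By Burkholder (1966), the square function of a martingale with $L_1$ norm at most $L$ exceeds $x$ on a set of measure at most $CL/x$. Off that set, at most $j^2x^2$ increments exceed $1/j$. So one of the $M$ increments exceeds $1/j$ only on a set of measure at most
$$CL/x+j^2x^2/M .$$
Choose $x$, and then $M$, to make this at most $\alpha2^{-jd}$. Let $h=Th_*$ be the larger of the two sides belonging to that increment. Then $T$ lies in a finite set which does not depend on $n$, $m$ or $\mathcal U$. Also, $L_Q\le L/\alpha$ and (11.2) hold for all but a fraction $2\alpha$ of the cubes of side $h$.

Place a grid of mesh $\alpha$ on the space of arrays. Averaging over its translates shows that it can be placed so that all but a fraction $\alpha$ of the $a_Q$ are at distance at least $c\alpha^2$ from the cell walls. Call $Q$ good if it has this property as well as the two above. Two good cubes in $U$ belong to the same group if their arrays lie in the same cell. Take as background
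$$m_0=m-\sum_{Q\text{ good}}h^sg_Q\Big(\frac{\cdot-x_Q}h\Big).$$
Then $m_0\in W^{s,p}(S)$, and $\nabla^sm_0=a_Q$ on $Q_\alpha$.

Let $Q$ and $Q'$ be in the same group. In rescaled coordinates, and up to terms of $L_p$ norm at most $C\alpha$, (11.2) gives
$$\nabla^sm_0=(1-\chi)\nabla^s\theta_Q+\chi a_Q\quad\text{on }Q,\qquad a_Q+\nabla^sg_{Q'}=\chi\nabla^s\theta_{Q'}+(1-\chi)a_{Q'} .$$
For $p=\infty$ both right sides have norm at most $L+\alpha$.

For $p<\infty$, use the convexity of $|\cdot|^p$. The first expression enters the size only on $S\setminus S_\alpha$, and the second is averaged over the group. After summing over a group, the terms $(1-\chi)|\nabla^s\theta_Q|^p$ and $\chi|\nabla^s\theta_Q|^p$ recombine. The total is at most
$$\sum_Q|Q|\,\big(L_Q^p+2\alpha|a_Q|^p\big).$$
On the cubes which are not good, $m_0=m$. By (11.2) the sum over all of $S$ is at most $L^p+C\alpha$. Minkowski's inequality restores the omitted terms. So the size is at most $L+C\alpha$.

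**Noninteger $s$.** Here $m$ may be equally rough at all scales, so the coarse part is removed gradually. Take a smooth, compactly supported density $K_0$ whose Fourier transform lies in $[0,1]$. Define $K$ by $\hat K=1-(1-\hat K_0)^{k+1}$. This kernel is smooth, has compact support and reproduces $\mathcal P_k$. With $K_b=b^{-d}K(\cdot/b)$ and $b_j=2^{-j}b_0$, put
$$\mathcal L\theta=M^{-1}\sum_{j=1}^MK_{b_j}*\theta .$$
For small $b_0$ this involves, near the support of $\chi$, only values of $\theta$ in $S$. Since $0\le\hat K\le1$, the operator $\mathcal T$ is a contraction.

Put $G=\nabla^k\theta_Q$. Near the support of $\chi$,
$$|G-K_b*G|\le Cb^\beta,\qquad|\nabla(K_b*G)|\le Cb^{\beta-1}.$$
So the Hölder quotient of $G-K_b*G$ at distance $z$ is at most
$$L+C\min\{(z/b)^{1-\beta},(b/z)^\beta\}.$$
The minima have a bounded sum over $b=b_1,\dots,b_M$. Therefore $\theta_Q-\mathcal L\theta_Q$ has Hölder constant at most $L+C/M$ there. Its derivatives of order at most $k$ are bounded by $Cb_0^\beta$.

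Take $M$ large and then $b_0$ small. By Leibniz's rule, $g_Q$ has Hölder constant at most $L+\alpha$, and $|\nabla^kg_Q(y)|\le\frac12L\operatorname{dist}(y,\partial S)^\beta$. Declare all cubes good, let each $U$ be one group, and put $a_Q=0$, $m_0=0$ and $T=T_0$. The mosaic (11.1) has size at most $L+\alpha$.

**Comparison of the risks.** Fix $U$, and observe $Z=\theta_Q+t\tau_U\xi$. With an independent white noise $\xi'$, form
$$Z'=\mathcal TZ+t\tau_U(I-\mathcal T\mathcal T^*)^{1/2}\xi' .$$
This has exactly the law of $g_Q+t\tau_U\xi$.

For integer $s$, guess the group of $Q$ from the cell containing $\nabla^s\Pi_sZ$. For good $Q$ the guess is wrong with probability at most $\alpha$, once $T_0$ is large. For noninteger $s$ there is nothing to guess. Apply to $Z'$ a rule for the guessed group whose Bayes risk is within $\alpha t^{2rq}$ of the infimum. If the guessed cell has no group, use zero.

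On $S_\alpha$, estimate $\partial^\nu\theta_Q$ by the result plus $\partial^\nu\mathcal LZ$. Elsewhere use $\partial^\nu\Pi_kZ$. This rule is equivariant.

On $S_\alpha$ one has $\theta_Q=g_Q+\mathcal L\theta_Q$. The term $\partial^\nu\mathcal LZ$ adds $t^{1-2r}\tau_U\,\partial^\nu\mathcal L\xi$ to the normalized error. Since $2r<1$, its mean absolute value is at most $\alpha$ when $T_0$ is large. Fix $T_0$ accordingly.

The truncated loss is bounded by $\kappa^q$ and has Lipschitz constant $q\kappa^{q-1}$. Hence this term, the layer $S\setminus S_\alpha$, the wrong guesses and the cubes which are not good cost at most $C\kappa^q\alpha$ in all. Averaging over each group gives
$$\Sigma(m,T,\mathcal U)\le\sum_U\ \sum_{\text{good }Q\subset U}|Q|\,\omega_U\,t^{-2rq}B(\pi_Q,t\tau_U)+C\kappa^q\alpha .$$
On $U$, $\Omega\ge\tau_U^{2rq}\omega_U$. So the double sum is at most $(1-\alpha)^{-1}$ times the value of the mosaic (11.1). By (8.1) it is at most $(1+C\alpha)A$. Since $A$ is finite, Lemma 5 follows. ∎

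## REFERENCES

ADAMS, R. A. and FOURNIER, J. J. F. (2003). *Sobolev Spaces*, 2nd ed. Academic Press.

BOUSQUET, O., KANE, D. and MORAN, S. (2019). The optimal approximation factor in density estimation. arXiv:1902.05876.

BURKHOLDER, D. L. (1966). Martingale transforms. *Ann. Math. Statist.* **37** 1494–1504.

DELYON, B. and JUDITSKY, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3** 215–228.

DEVORE, R. A. and LORENTZ, G. G. (1993). *Constructive Approximation*. Springer.

DONOHO, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* **99** 145–170.

DONOHO, D. L. and JOHNSTONE, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26** 879–921.

DORRONSORO, J. R. (1985). A characterization of potential spaces. *Proc. Amer. Math. Soc.* **95** 21–31.

EFROMOVICH, S. and PINSKER, M. (1984). A learning algorithm for nonparametric filtering. *Automat. Remote Control* **45** 1434–1440.

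EFROMOVICH, S. and PINSKER, M. (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. *Statist. Sinica* **6** 925–942.

GOLDENSHLUGER, A. (2009). A universal procedure for aggregating estimators. *Ann. Statist.* **37** 542–568.

HAN, Y., JIAO, J. and MUKHERJEE, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* **177** 1243–1294.

HÄRDLE, W. and MARRON, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.* **13** 1465–1481.

KOROSTELEV, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38** 737–743.

LEPSKI, O. V. (1991). Asymptotically minimax adaptive estimation I. *Theory Probab. Appl.* **36** 682–697.

LEPSKI, O. V., MAMMEN, E. and SPOKOINY, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness. *Ann. Statist.* **25** 929–947.

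LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

MORREY, C. B. (1952). Quasi-convexity and the lower semicontinuity of multiple integrals. *Pacific J. Math.* **2** 25–53.

NEMIROVSKI, A. S. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* **23** 1–11.

NUSSBAUM, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.* **13** 984–997.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

ROBBINS, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Probab.* 131–148.

STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

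WEISSMAN, T., ORDENTLICH, E., SEROUSSI, G., VERDÚ, S. and WEINBERGER, M. J. (2005). Universal discrete denoising: known channel. *IEEE Trans. Inform. Theory* **51** 5–28.

ZHANG, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* **33** 54–100.
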